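# Hidden Convexity in Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Assortment optimization asks which products to offer in order to maximize expected revenue under a choice model. A recent model-agnostic method searches the Lovász extension of the revenue function. This extension is nonconvex even under multinomial logit, and the method's convergence bound is exponential in the number of products $n$. We ask which choice models make the extension free of spurious local minima for every price vector.

For strictly regular models we give a complete answer. They are exactly the models for which the search becomes a convex problem when written in terms of sales, and exactly those whose optimal assortments grow when all prices rise by the same amount. The class contains Markov chain models, multilevel nested logit, mixtures of a Markov chain with independent demand, and an open set of nonparametric models. A single algorithm solves the whole class in polynomial time from a choice-probability oracle.

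More generally, each model has an index $\kappa\ge1$ that equals the worst revenue ratio between a global and a local optimum of the extension. A deterministic first-order method attains this ratio, up to a factor $(1+\epsilon)^2$, with $O(n^2\epsilon^{-2}\log n)$ oracle calls. Improving on it requires exponentially many calls.

## 1 Introduction

A seller who displays a set of products must anticipate how customers will substitute among them. Choosing the most profitable set is hard in general [1], but it is easy under several widely used choice models. Each of these models has its own algorithm, which takes the parameters of that model as input.

Yang et al. [29] recently proposed Neural Assortment Optimization (NAO), which applies to all choice models at once. It runs noisy subgradient descent on the Lovász extension of the negative revenue and rounds each iterate along a chain of nested assortments. The method performs well in their experiments. Its proved iteration bound for accuracy $\epsilon$, however, is $O(\exp(n/\epsilon)\log(1/\epsilon))$, whether the choice model is easy or hard.

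The classical theory does not explain when this search space is favorable. A Lovász extension is convex exactly when the set function is submodular [23], and negative revenue fails this test even under multinomial logit (MNL) with equal prices. We therefore ask: *for which choice models does the extension have no spurious local minimum, whatever the prices, and how poor can its local minima be otherwise?*

Our starting point is a change of variables. Read a point of the unit cube as a list of times at which products are withdrawn from sale, and map it to the resulting sales. This map is a homeomorphism that does not involve the prices, and it makes the objective linear. All of the nonconvexity moves into the shape of one body, which depends only on the choice model.

Our first result, Theorem 2, says that this body is convex exactly when the extension never has a spurious local minimum. Both properties are also equivalent to a familiar one from revenue management: optimal assortments grow when a constant is added to every price. That property has been verified one model at a time, as a by-product of model-specific solutions. We show that it suffices by itself for polynomial-time optimization.

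Our second result is quantitative. An explicit index $\kappa$ gives the exact worst-case quality of a local minimum (Theorem 1). A multiplicative-weights search in sales coordinates reaches that quality in a number of steps that does not depend on the prices or the choice probabilities (Theorem 3). No algorithm with subexponentially many oracle calls can guarantee more (Theorem 4).

### Literature Review

**Assortment optimization with specific choice models.** Exact polynomial algorithms are known for MNL [26], the Markov chain (MC) model [6, 12], nested logit (NL) [8], multilevel NL [22], and mixtures of MNL with independent demand [7]. Nestedness of the efficient offer sets is proved for the respective models in [7, 12, 26]. Linear programs in sales variables appear in [12, 16]. We identify the property these models share and cover them with one algorithm that knows neither their family nor their parameters. We also extend the tractability and nestedness results of [7] from MNL to MC.

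**Algorithms for general choice models.** Greedy and local-search rules that use a revenue oracle are known to be exact for MNL and MC; see [13, 14, 15]. On our class, an assortment that no single addition, deletion or exchange improves can be arbitrarily poor (Section 4). Revenue-ordered assortments apply to all regular models, with a guarantee that deteriorates with the spread of prices [3]. Udwani [27] defines compatible choice models through the structure of their optimal assortments. His algorithms address constraints and assume an algorithm for the unconstrained problem. El Halabi and Jegelka [11] prove tight guarantees for subgradient descent on the Lovász extension of approximately submodular functions. To our knowledge, no earlier work characterizes the choice models with a benign Lovász extension or derives tractability from nestedness.

**Sources of the techniques.** Our change of variables is the fluid stock-out process of inventory theory [19, 24]. Inverting it is the adaptive greedy procedure of Klimov [21]. The condition $\kappa=1$ says that the price vectors with optimal revenue at most one form an extended polymatroid in the sense of [4, 5]. The link between local optima and edges of a convex hull follows the idea of Banchoff's two-piece property [2]. Our step rule is the width-independent rule of Garg and Könemann [17] and Young [30]. The lower bound combines a hidden random set, as in [25], with geometrically spaced prices, as in [1].

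## 2 Assortment Optimization

There are $n$ products, with prices $r\in\mathbb R^n_+$. A choice model assigns to each $S\subseteq[n]$ a vector $p(S)\in\mathbb R^n_+$. Here $p_j(S)$ is the probability of selling $j$ when $S$ is offered, so $p_j(S)=0$ for $j\notin S$. We write $G(S)=\sum_jp_j(S)$ for the purchase probability and
$$r^\star=\max_{S\subseteq[n]}r\cdot p(S)$$
for the optimal revenue. One oracle call returns the vector $p(S)$ for a chosen $S$. We assume the following throughout.

**Assumption 1 (Strict regularity).** *For $j\in S\subseteq S'$ we have $p_j(S)\ge p_j(S')>0$. For $S\subsetneq S'$ we have $G(S)<G(S')$.*

The weak forms of these inequalities hold in every random utility model [3]. The assumption holds for the following families and for mixtures of them.

- *Nested logit.* The products are partitioned into nests $N_k$ with parameters $\gamma_k\in(0,1]$. Given weights $v_0,v_j>0$ and $v_0^k\ge0$, set $V_k(S)=v_0^k+\sum_{j\in S\cap N_k}v_j$ and
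$$p_j(S)=\frac{v_jV_k(S)^{\gamma_k-1}}{v_0+\sum_lV_l(S)^{\gamma_l}},\qquad j\in S\cap N_k .$$
The *standard* model has $v_0^k=0$ for every $k$. Taking all $\gamma_k=1$ gives MNL.

- *Markov chain.* A customer starts at product $j$ with probability $\lambda_j>0$ and buys the first offered product she visits. From an unavailable product $i$ she moves to $j$ with probability $\rho_{ij}$. She leaves with probability $1-\sum_j\rho_{ij}>0$.

- *Independent demand.* Here $p_j(S)=\theta_j>0$ for every $j\in S$.

## 3 Our Method

We first rewrite the Lovász extension in sales coordinates (Section 3.1) and measure the nonconvexity that remains (Section 3.2). We then determine when none remains (Section 3.3) and state the algorithm (Section 3.4). Proofs are in Appendix A.

### 3.1 Continuous Extension in Sales Coordinates

For a permutation $\pi$, let $S_i^\pi=\{\pi(1),\dots,\pi(i)\}$. If $\pi$ sorts $x\in\mathbb R^n_+$ in nonincreasing order and $x_{\pi(n+1)}:=0$, define
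$$\Psi(x)=\int_0^\infty p(\{j:x_j\ge s\})\,ds=\sum_{i=1}^n\big(x_{\pi(i)}-x_{\pi(i+1)}\big)\,p(S_i^\pi).$$
This is the sales vector when customers arrive at unit rate and product $j$ is withdrawn at time $x_j$. The Lovász extension minimized in [29] is
$$\phi(x)=-r\cdot\Psi(x),\qquad x\in[0,1]^n .$$

To invert $\Psi$, treat $y\in\mathbb R^n_+$ as an inventory and sell it off.

**Definition 1 (Sell-out).** *Start with $S=[n]$ and $z=y$. For $i=n,\dots,1$, let $\pi(i)$ minimize $z_j/p_j(S)$ over $j\in S$, and let $\alpha_i$ be the minimum. Replace $z$ by $z-\alpha_ip(S)$ and remove $\pi(i)$ from $S$. The sell-out time is $T(y)=\sum_i\alpha_i$.*

The procedure makes $n$ oracle calls and gives $y=\sum_i\alpha_ip(S_i^\pi)$ with all $\alpha_i\ge0$.

**Lemma 1 (Sales coordinates).** *The map $\Psi$ is a positively homogeneous, piecewise linear homeomorphism of $\mathbb R^n_+$, and $T(y)=\|\Psi^{-1}(y)\|_\infty$.*

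Minimizing $\phi$ is therefore equivalent, locally and globally, to maximizing $r\cdot y$ over the *sales body*
$$\mathcal Y=\Psi([0,1]^n)=\{y\ge0:T(y)\le1\}.$$
This body contains every $p(S)$ and lies in the polytope $\mathcal P=\operatorname{conv}\{p(S):S\subseteq[n]\}$. Hence it is convex if and only if $\mathcal Y=\mathcal P$.

### 3.2 Equal-revenue Prices and Local Minima

**Definition 2 (Equal-revenue prices and index).** *For a permutation $\pi$, let $a^\pi$ be the unique solution of the triangular system $a^\pi\cdot p(S_i^\pi)=1$, $i=1,\dots,n$. The index of the choice model is*
$$\kappa=\max_{\pi,S}\ a^\pi\cdot p(S)\ \ge 1.$$

At prices $a^\pi$, every nonempty assortment on the chain earns one. The index records how much an assortment off the chain can earn. These price vectors are also the gradients of $T$.

**Lemma 2 (Slopes of the sell-out time).** *Each $a^\pi$ is nonnegative, and $T(y)=a^\pi\cdot y$ on the cone generated by $p(S_1^\pi),\dots,p(S_n^\pi)$. For all $y,z\ge0$,*
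$$T(y)\le T(y+z)\le T(y)+\kappa\,T(z).\tag{1}$$

**Theorem 1 (Quality of local minima).** *For every $r\ge0$, every local minimizer $x$ of $\phi$ on $[0,1]^n$, strict or not, satisfies $-\phi(x)\ge r^\star/\kappa$. The bound is tight in every model: for some $r\ge0$ with $r^\star=\kappa$, there is a local minimizer at which $-\phi$ and the revenue of every nonempty set on its chain equal $1$.*

### 3.3 Hidden Convexity

**Theorem 2 (Characterization).** *The following are equivalent.*

1. *For every $r\ge0$, every local minimizer of $\phi$ is global.*
2. *For every $r\ge0$, every strict local minimizer of $\phi$ is global.*
3. *The sales body $\mathcal Y$ is convex.*
4. *$\kappa=1$.*
5. *For every $r\in\mathbb R^n$, the union of two optimal assortments is optimal.*
6. *For every $r\in\mathbb R^n$ and $t>0$, each optimal assortment for $r$ is contained in each optimal assortment for $r+t\mathbf 1$.*

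We call such models *sales-convex*. Condition 3 says that the expected sales of any randomized assortment can be reproduced by randomizing over a single chain. Condition 6 is the property behind protection-level policies in single-resource revenue management, where the opportunity cost of capacity is subtracted from every price [12, 26].

### 3.4 Algorithm

Algorithm 1 maintains one inventory vector. At each step it sells this inventory off and examines the resulting chain, as in the rounding rule of [29]. It then shrinks each product's inventory according to the ratio of its equal-revenue price to its actual price. Products with a large ratio use much selling time for little revenue. The algorithm does not need to know $\kappa$.

> **Algorithm 1: Search in sales coordinates**
>
> **Input:** prices $r\ge0$ with $r\ne0$, and accuracy $\epsilon\in(0,1]$.
>
> Set $N=\lceil(1+\ln n)/\epsilon^2\rceil$, $c=0\in\mathbb R^n$ and $J=\{j:r_j>0\}$.
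>
> **While** $J\ne\varnothing$:
> 1. Set $y_j=e^{-\epsilon c_j}/r_j$ for $j\in J$, and $y_j=0$ otherwise.
> 2. Sell out $y$ to obtain $\pi$. Compute $a=a^\pi$ and the revenues of $S_1^\pi,\dots,S_n^\pi$.
> 3. Set $\eta=\min\{r_j/a_j:j\in J,\ a_j>0\}$, and add $\eta a_j/r_j$ to $c_j$ for each $j\in J$.
> 4. Remove from $J$ every $j$ with $c_j\ge N$.
>
> **Return** the best assortment $\widehat S$ seen in step 2.

## 4 Handling Specific Choice Models

Theorem 2 lets us verify sales-convexity through whichever condition is most convenient. Its proof never uses $G\le1$, so we may also work with *rate systems*, meaning maps $p$ that satisfy Assumption 1 without this normalization.

**Proposition 1 (Closure).** *The following operations preserve strict regularity and sales-convexity.*

- *Juxtaposition: place rate systems on disjoint product sets side by side.*
- *Saturation: replace $p(S)$ by $p(S)/h(G(S))$ for $S\ne\varnothing$, where $h:(0,\infty)\to(0,\infty)$ is concave and $t/h(t)$ is strictly increasing.*
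- *Routing: regard choice models on disjoint product sets as pages. A customer starts on page $k$ with probability $\lambda_k>0$. After a visit to $k$ without a purchase, she moves to page $l$ with probability $\rho_{kl}$, where $\sum_l\rho_{kl}<1$.*

Independent demand is sales-convex, since its sales body is a box. To obtain standard NL, saturate independent rates with $h(t)=t^{1-\gamma_k}$ in each nest, juxtapose the nests, and saturate with $h(t)=v_0+t$. Repeating the first two steps gives NL of any depth. Routing among one-product pages gives MC. The operations can also be combined, for example to let customers browse among pages that each follow their own NL model.

**Proposition 2 (Markov chain with independent demand).** *Every mixture of an MC model and an independent demand model is sales-convex.*

**Submodular denominators.** Suppose a strictly regular model has the form $p_j(S)=v_j/g(S)$ for $j\in S$, and put $g(\varnothing)=0$. Then $v_{\pi(i)}a^\pi_{\pi(i)}=g(S_i^\pi)-g(S_{i-1}^\pi)$ is Edmonds' greedy vector. All greedy vectors have sum at most $g(S)$ on every $S$ if and only if $g$ is submodular [10, 23]. So in this family, sales-convexity is submodularity of the denominator.

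This has two consequences. First, take $v_j=1$ and $g(S)=|S|+\sqrt{|S|}$. Strict concavity gives $a^\pi\cdot p(S)<1$ for every $S$ off the chain, and the inequalities of Assumption 1 are strict for $S\neq S'$. Since $a^\pi$ depends continuously on $p$, every nearby model has $\kappa=1$. The class thus has nonempty interior in the $n2^{n-1}$-dimensional space of choice models. In particular, its members cannot in general be identified with polynomially many oracle calls.

Second, ordinary local search can fail on the class. For $t\ge2$, take $v=(1,1,t^{-2})$, $r=(1,1,t^2)$ and
$$g(S)=1+\sum_{j\in S}v_j+t\cdot\mathbf 1\{S\cap\{1,2\}\ne\varnothing\},\qquad S\ne\varnothing .$$
This model is strictly regular and $g$ is submodular. The full assortment beats every two-product assortment but earns less than $3/t$. The assortment $\{3\}$ earns $1/(1+t^{-2})$.

**Models outside the class.** The NL benchmarks in [29] allow a customer to leave after choosing a nest. The assortment problem is then NP-hard even with $\gamma_k\le1$, although model-specific approximation algorithms exist [8]. The local minima of the extension remain good.

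**Proposition 3 (Within-nest no-purchase options).** *An NL model with $v_0^k>0$ and $\gamma_k\in(0,1]$ for all $k$ has $\kappa\le2-\min_k\gamma_k$.*

No such bound holds for mixtures of two MNL models. Take prices $(1,t,t^2)$ with $t>2$. Let the classes have weights proportional to $1$ and $t^{-2}$ and preference lists $1\succ2\succ0$ and $2\succ3\succ0$, where $0$ means no purchase. Up to normalization, $\{1,3\}$ earns $2$, its proper subsets and supersets earn at most $1+1/t$, and $\{2\}$ earns more than $t$. Approximate the two lists closely by MNL models. The indicator of $\{1,3\}$ is then a strict local minimizer (see Appendix A.2), and Theorem 1 gives $\kappa>t/2$.

## 5 Performance Guarantees

### 5.1 Global Convergence

**Theorem 3 (Oracle algorithms).**

*(a) Algorithm 1 makes at most $n^2\lceil(1+\ln n)/\epsilon^2\rceil$ oracle calls, uses $O(n)$ arithmetic operations per call, and returns $\widehat S$ with*
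$$r\cdot p(\widehat S)\ \ge\ \frac{r^\star}{(1+\epsilon)^2\,\kappa}.$$

*(b) Suppose the model is sales-convex, and all prices and choice probabilities are rationals of at most $b$ bits. Given $b$, an optimal assortment can be computed with $\operatorname{poly}(n,b)$ oracle calls and bit operations.*

### 5.2 A Matching Lower Bound

**Theorem 4 (The factor $\kappa$ is optimal).** *Fix $\kappa_0>1$ and $\epsilon>0$. There is $c>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $e^{cn}$ oracle calls, there is a strictly regular instance with $\kappa\le\kappa_0$ on which its expected revenue is at most $(1/\kappa_0+\epsilon)\,r^\star$.*

Over the models of index at most $\kappa_0$, the best guarantee of any efficient oracle algorithm is therefore $1/\kappa_0$, up to arbitrarily small error. By Theorem 1, this is also the guarantee of an arbitrary local minimum of the Lovász extension.

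## 6 Conclusion

The Lovász extension of assortment revenue is a linear function on a body determined by the choice model. Convexity of that body is equivalent to the absence of spurious local minima and to nestedness of optimal assortments, and it implies polynomial-time solvability. Otherwise, one index governs both the local minima and the worst-case limits of oracle algorithms.

These results have three limits. The running-time bounds concern our algorithms, and we claim no faster rate for the NAO dynamics. Our algorithms read the choice probabilities $p(S)$, and we do not know whether the scalar revenue alone suffices. Finally, exact tractability does not extend to cardinality constraints, which make the problem APX-hard already under MC [9].

## A Detailed Proofs

### A.1 Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.** Every $x\ge0$ can be written uniquely as $\sum_C\alpha_C\mathbf 1_C$, with positive weights on a chain of nonempty sets. Then $\Psi(x)=\sum_C\alpha_Cp(C)$ and $\|x\|_\infty=\sum_C\alpha_C$. The sell-out procedure shows that every $y\ge0$ has a representation of this form.

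For uniqueness, note that $p(C)$ has support exactly $C$. The largest set in any representation of $y\neq0$ is therefore $C=\operatorname{supp}y$. The remainder $y-\alpha_Cp(C)$ is nonnegative and has smaller support, which forces $\alpha_C=\min_{j\in C}y_j/p_j(C)$. Induction on the support gives uniqueness. So $\Psi$ is a bijection and $T(y)=\|\Psi^{-1}(y)\|_\infty$.

Finally, $\Psi$ is linear and invertible on each of the finitely many closed cones on which one permutation sorts $x$. Their images are closed cones, so both $\Psi$ and $\Psi^{-1}$ are continuous. $\square$

**Proof of Lemma 2.** Write $a=a^\pi$ and $S_i=S_i^\pi$. The first equation gives $a_{\pi(1)}>0$. For $i\ge2$, subtracting consecutive equations gives
$$a_{\pi(i)}\,p_{\pi(i)}(S_i)=\sum_{j\in S_{i-1}}a_j\big(p_j(S_{i-1})-p_j(S_i)\big).$$
Hence $a\ge0$ by induction. If $y=\sum_i\alpha_ip(S_i)$ with $\alpha\ge0$, then $a\cdot y=\sum_i\alpha_i=T(y)$.

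For (1), the segment $\{y+tz:0\le t\le1\}$ is covered by finitely many closed intervals, each lying in one of these cones. On each interval, $t\mapsto T(y+tz)$ has slope $a^\pi\cdot z\ge0$ for some $\pi$. The vector $z$ is a nonnegative combination of vectors $p(C)$ with total weight $T(z)$. So each slope is at most $\kappa T(z)$. $\square$

**Proof of Theorem 1.** By Lemma 1, $y=\Psi(x)$ locally maximizes $r\cdot y$ on $\mathcal Y$. Let $S^\star$ be optimal. For $0<t\le1/\kappa$, inequality (1) gives
$$T\big((1-\kappa t)y+t\,p(S^\star)\big)\le(1-\kappa t)+\kappa t=1 .$$
These points lie in $\mathcal Y$ and tend to $y$ as $t\to0$. Local optimality yields $r^\star\le\kappa\,r\cdot y$.

For tightness, let $\pi$ attain the maximum in Definition 2 and set $r=a^\pi\ge0$. Then $r^\star=\kappa$. Choose $x$ with $1=x_{\pi(1)}>\dots>x_{\pi(n)}>0$. Every nearby $x'$ in the cube is sorted by $\pi$, so $\phi(x')=-x'_{\pi(1)}\ge-1=\phi(x)$. $\square$

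### A.2 Proof of Theorem 2

Theorem 1 gives $1\Leftrightarrow4$. Lemma 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Call two sets *comparable* if one contains the other. We use two auxiliary properties.

- **(U)** For every $r\ge0$, some optimal assortment contains all the others.
- **(E)** Every edge of $\mathcal P$ joins $p(A)$ and $p(B)$ for comparable sets $A,B$.

We show that each of 2, 5 and 6 implies (U), that (U) implies (E), and that (E) implies 3, 5 and 6.

**Step 1: each of 2, 5 and 6 implies (U).** This is clear for 5. For 6, note that if $t>0$ is small, an optimal set for $r+t\mathbf 1$ is also optimal for $r$. By 6 it contains all sets that are optimal for $r$.

For 2, observe first that $\mathbf 1_A$ is a strict local minimizer whenever $A$ earns strictly more than every other set comparable with it. Indeed, let $x$ be in the cube with $0<\|x-\mathbf 1_A\|_\infty<1/2$. Every level set $\{j:x_j\ge s\}$ is comparable with $A$, and it differs from $A$ for a positive measure of $s\in(0,1]$.

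Now suppose (U) fails at $r$. Then there are two distinct inclusion-maximal optimal sets $A$ and $B$. At prices $r+t\mathbf 1$ with $t>0$ small, each strictly beats its proper supersets, which were not optimal. Each also strictly beats its proper subsets, because $G$ is strictly increasing.

These inequalities and the positivity of the prices survive a small perturbation. Since $p(A)\ne p(B)$, we can choose the perturbation so that $A$ and $B$ earn different revenues. The worse of the two gives a strict local minimizer that is not global.

**Step 2: (U) implies (E).** Suppose an edge joins $p(A)$ and $p(B)$ with $A,B$ incomparable. A point in its relative interior has support $A\cup B$ and coordinate sum at most $\max\{G(A),G(B)\}<G(A\cup B)$. It is therefore not of the form $p(S)$. So for a vector $r\in\mathbb R^n$ that exposes the edge, the optimal sets are exactly $A$ and $B$. Let $R$ be their revenue.

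Let $r^+$ be the positive part of $r$, and let $S^+=\{j\in S:r_j>0\}$. Regularity gives, for every $S$,
$$r\cdot p(S)\le r^+\cdot p(S)\le r\cdot p(S^+)\le R .\tag{2}$$
Thus $A^+$ is optimal for $r$. As $B\not\subseteq A$, this forces $A^+=A$, and likewise $B^+=B$. By (2), both $A$ and $B$ are optimal for $r^+$. Property (U) supplies a set $S\supseteq A\cup B$ that is optimal for $r^+$. By (2) again, $S^+\supseteq A\cup B$ is optimal for $r$, a contradiction.

**Step 3: under (E), every nonempty face $Q$ of $\mathcal P$ has a least and a greatest set among those $S$ with $p(S)\in Q$.** By (E) and Assumption 1, the coordinate sum is nonconstant on every edge and increases toward the larger set. It therefore has a unique maximizer $p(M)$ on $Q$. Every vertex of $Q$ reaches $p(M)$ by a path of increasing edges [28, Section 3.2], so its set is contained in $M$. In the same way, every vertex set contains the set $L$ of the unique minimizer.

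Any $p(S)\in Q$ is a convex combination of vertices of $Q$, so $S$ is a union of vertex sets. Hence $L\subseteq S\subseteq M$.

**Step 4: (E) implies 3.** We claim that every point $y$ of a face $Q$ is a convex combination of vectors $p(C)\in Q$ whose sets form a chain. We use induction on $\dim Q$. Let $M$ be the greatest set of $Q$. The claim is trivial if $y=p(M)$.

Otherwise, the ray from $p(M)$ through $y$ leaves $Q$ at a point $y'$ of a proper face. By induction, $y'$ has a chain representation, and all its sets lie in $M$. Adding $M$ to that chain represents $y$, which proves the claim. A convex combination $\sum_C\alpha_Cp(C)$ over a chain equals $\Psi(\sum_C\alpha_C\mathbf 1_C)\in\mathcal Y$. Taking $Q=\mathcal P$ gives $\mathcal Y=\mathcal P$.

**Step 5: (E) implies 5 and 6.** Let $A$ and $B$ be optimal. Intersect the optimal face with the face $\{y\in\mathcal P:y_j=0\text{ for all }j\notin A\cup B\}$. The greatest set of the intersection is $A\cup B$, which proves 5.

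For 6, the function $s\mapsto\max_S(r+s\mathbf 1)\cdot p(S)$ is convex and piecewise linear. Let $[s_0,s_1]$ be an interval on which it is linear, and let $C$ be optimal at the midpoint. Then $C$ is optimal on the whole interval.

Comparing slopes, $C$ has the largest $G$ among the sets optimal at $s_0$, and the smallest $G$ among those optimal at $s_1$. By Step 3 and the strict monotonicity of $G$, it is the greatest optimal set at $s_0$ and the least at $s_1$. Chaining these inclusions over the linear pieces of $[0,t]$ proves 6. $\square$

### A.3 Proofs for Section 4

**Proof of Proposition 1.** *Juxtaposition.* Assumption 1 is clear. The new sales body is the product of the old ones.

*Saturation.* A positive concave function on $(0,\infty)$ is nondecreasing, so Assumption 1 is preserved. We show that for each $r\ge0$ the optimal sets are closed under union, which gives (U). The case $r=0$ is trivial, so let $A$ and $B$ be optimal in the new system with revenue $R>0$.

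Let $\ell_A\ge h$ be a supporting line of $h$ at $G(A)$, with slope $s_A$. Since $\ell_A(0)\ge0$, we have
$$r\cdot p(S)\le R\,\ell_A(G(S))\quad\text{for all }S,$$
with equality at $A$. So $A$ is optimal in the old system at prices $r-Rs_A\mathbf 1$. Conversely, any nonempty $S$ that is optimal at those prices has $r\cdot p(S)=R\,\ell_A(G(S))\ge R\,h(G(S))$. It is therefore optimal in the new system.

The same statements hold for $B$. If $s_A=s_B$, condition 5 for the old system shows that $A\cup B$ is optimal. Otherwise, condition 6 shows that $A$ and $B$ are comparable.

*Routing.* Let page $k$ have model $p^k$, purchase probability $G^k$ and offer set $S_k$. Put $D=\operatorname{diag}(1-G^k(S_k))$. The vector of expected page visits is $\nu=\sum_{i\ge0}(\rho^\top D)^i\lambda$, which is positive and nonincreasing in $S$. A product $j$ on page $k$ sells with probability $\nu_kp_j^k(S_k)$.

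The probability of leaving from page $k$ without a purchase is $\nu_kD_{kk}(1-\sum_l\rho_{kl})$. It is nonincreasing in $S$ and strictly decreases when $S_k$ grows. Hence Assumption 1 holds.

Let $W$ be the fixed point of the contraction
$$W_k=\max_{S_k}\big\{r\cdot p^k(S_k)+(1-G^k(S_k))(\rho W)_k\big\}.$$
For an assortment $S$, let $\Delta_k\ge0$ be the shortfall of $S_k$ in this maximum. The revenue of $S$ is $\lambda\cdot W-\lambda\cdot(I-D\rho)^{-1}\Delta$. Since $\lambda>0$, the set $S$ is optimal exactly when $\Delta=0$. Equivalently, each $S_k$ is optimal on its page at prices $r-(\rho W)_k\mathbf 1$. Condition 5 therefore passes from the pages to the whole model. $\square$

**Proof of Proposition 2.** Let $p$ be the MC model, with sales map $\Psi$. It is sales-convex by Proposition 1. We first show that each coordinate of $x=\Psi^{-1}(y)$ is concave in $y$.

Let $u_j(S)$ be the expected number of visits to $j$ without a purchase, and put $B=I-\rho^\top$. Flow balance gives $p(S)+Bu(S)=\lambda$. Moreover, $u_j(S)=0$ for $j\in S$ and $u_j(S)\ge\lambda_j$ otherwise. We claim that, for $t\ge0$,
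$$x_j\ge t\iff\text{there is }w\ge0\text{ with }w_j=0\text{ and }t\lambda-Bw\le y.\tag{3}$$

Set $\bar u=\int_0^tu(\{i:x_i\ge s\})\,ds$. Then $\bar u_i>0$ exactly when $x_i<t$. The vector $t\lambda-B\bar u$ records sales up to time $t$. It is at most $y$, with equality wherever $\bar u_i>0$. Taking $w=\bar u$ proves the forward implication.

For the converse, put $d=\bar u-w$ and $E=\{i:d_i>0\}$. For $i\in E$ we have $\bar u_i>0$, and so $(Bd)_i\le0$. This gives $d_i\le\sum_{k\in E}\rho_{ki}d_k$. The row sums of $\rho$ are less than one, so summing over $i\in E$ shows that $E$ is empty. Thus $\bar u_j=0$, which proves (3).

The right side of (3) defines a convex set of pairs $(y,t)$, so $x_j$ is concave.

The mixture has the form $p'(S)=\omega p(S)+\theta\circ\mathbf 1_S$, where $\circ$ is the coordinatewise product. Its sales map is $\Psi'(x)=\omega\Psi(x)+\theta\circ x$. For a random assortment $S$, set $x=\Psi^{-1}(\mathbb E\,p(S))$. Sales-convexity of $p$ gives $x\in[0,1]^n$, and concavity gives $x\ge\mathbb E\,\mathbf 1_S$. Hence $\mathbb E\,p'(S)\le\Psi'(x)$. By the first inequality in (1), $\mathbb E\,p'(S)$ lies in the sales body of $p'$. This is condition 3. $\square$

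**Proof of Proposition 3.** Fix $a=a^\pi$, and number the nests so that $\pi(1)\in N_1$. Define
$$D(S)=v_0+\sum_kV_k(S)^{\gamma_k},\qquad H_k(S)=\frac{\sum_{j\in S\cap N_k}(a_j-1)v_j-v_0^k}{V_k(S)^{1-\gamma_k}} .$$
Then
$$\big(a\cdot p(S)-1\big)D(S)=\sum_kH_k(S)-v_0.\tag{4}$$
Both sides vanish on $S_1^\pi,\dots,S_n^\pi$. Each step of this chain changes only one nest, so every $H_k$ is constant on it. Call the constant $c_k$. For $k\ne1$ we have $c_k=H_k(\varnothing)=-(v_0^k)^{\gamma_k}$. Since $\sum_kc_k=v_0$, it follows that $c_1>0$.

In nest 1, the numbers $(a_j-1)v_j$ form a greedy vector of the function with $g(\varnothing)=0$ and $g(A)=c_1V_1(A)^{1-\gamma_1}+v_0^1$ otherwise. This function is submodular, so $H_1(S)\le c_1$ whenever $S$ meets $N_1$. If $S$ does not meet $N_1$, then $H_1(S)<0<c_1$.

For $k\ne1$, the numerator of $H_k$ equals $c_kV_k^{1-\gamma_k}$ along the chain and is therefore nonincreasing. Thus $a_j\le1$ on $N_k$. For any $S$, put $u=v_0^k/V_k(S)\in(0,1]$. Using $u^{\gamma}\le1-\gamma+\gamma u$, we get
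$$H_k(S)-c_k\le V_k(S)^{\gamma_k}(u^{\gamma_k}-u)\le(1-\gamma_k)V_k(S)^{\gamma_k}.$$
Substituting these bounds into (4) gives $a\cdot p(S)-1\le1-\min_k\gamma_k$. $\square$

### A.4 Proof of Theorem 3

**Part (a).** In each iteration $y\ne0$, so $y_{\pi(1)}>0$ and $\pi(1)\in J$. Since $a_{\pi(1)}>0$, the step $\eta$ is well defined. The increments $d_j=\eta a_j/r_j$, $j\in J$, lie in $[0,1]$, and one of them equals $1$. There are thus at most $nN$ iterations. Each makes $n$ oracle calls and $O(n^2)$ operations.

Let $\widehat R=r\cdot p(\widehat S)>0$, and let $H$ be the sum of all steps $\eta$. Every product with a positive price ends with $c_j\ge N$, and every $a$ is nonnegative. Summing over iterations gives $\sum\eta a\ge Nr$. The inner product with $p(S^\star)$, for an optimal $S^\star$, yields
$$Nr^\star\le\kappa H.\tag{5}$$

To bound $H$, consider the potential $\Phi=\sum_{j\in J}e^{-\epsilon c_j}$. The sell-out decomposition and Lemma 2 give
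$$\Phi=r\cdot y=\sum_i\alpha_i\,r\cdot p(S_i^\pi)\le\widehat R\,T(y)=\widehat R\,a\cdot y .$$
Put $\sigma=1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. By convexity, $e^{-\epsilon d}\le1-\sigma d$ on $[0,1]$. After step 3 the potential is therefore at most
$$\Phi-\sigma\eta\,a\cdot y\le\Phi\exp(-\sigma\eta/\widehat R).$$

Step 4 can only decrease the potential. It starts at no more than $n$, and it exceeds $e^{-\epsilon(N+1)}$ after the last execution of step 3. Hence
$$\sigma H/\widehat R\le\epsilon N+\epsilon+\ln n\le\epsilon(1+\epsilon)N .$$
So $H\le(1+\epsilon)^2N\widehat R$. Together with (5), this proves (a).

**Part (b).** We use the following theorem [18, Sections 6.4–6.5]. Given a strong separation oracle for a rational polytope and a bound on the encoding length of its vertices, a vertex maximizing a rational linear function can be found in oracle-polynomial time.

The vertices of $\mathcal P$ have $O(nb)$ bits. A rational point $y$ with a negative coordinate is separated by that coordinate. Otherwise, sell out $y$. If $T(y)\le1$, then $y\in\mathcal P$. If not, then $a^\pi\cdot y=T(y)>1$, while $\kappa=1$ gives $a^\pi\cdot z\le1$ on $\mathcal P$. The vectors $\alpha$ and $a^\pi$ solve triangular systems, so all numbers have polynomial size. The support of an optimal vertex is an optimal assortment. $\square$

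### A.5 Proof of Theorem 4

**Construction.** Choose $\delta\in(0,1/2]$ with
$$\frac{1/\kappa_0+2\delta}{(1-\delta)^2}\le\frac1{\kappa_0}+\frac\epsilon2,$$
and then an integer $L$ with $(1-\delta/(4\kappa_0))^L\le\delta$. Split $n=Lm$ products into blocks $B_1,\dots,B_L$ of size $m$. Write $S_l=S\cap B_l$ and $\xi=1/(2m)$.

Let the hidden set $Z$ contain each product independently with probability $\delta$. Put $w_j=1/\kappa_0$ on $Z$ and $w_j=1$ elsewhere, and let $\mu=\mathbb E\,w_j\ge1-\delta$. For a subset $A$ of a block, define
$$g(A)=\min\Big\{\mu|A|,\ \delta^2m+\sum_{j\in A}w_j\Big\}.$$
Then $g(\varnothing)=0$, and adding one product increases $g$ by an amount in $[1/\kappa_0,1]$. In particular, $|A|\le\kappa_0g(A)$ and $\xi g(A)\le1/2$. The instance is
$$p_j(S)=2^{-l}\xi\prod_{k<l}\big(1-\xi g(S_k)\big)\quad(j\in S_l),\qquad r_j=2^l\quad(j\in B_l).$$

At general prices $2^l\beta_j$, $j\in B_l$, the revenue of $S$ is $W_1$, where $W_{L+1}=0$ and
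$$W_l=\xi\sum_{j\in S_l}\beta_j+\big(1-\xi g(S_l)\big)W_{l+1}.\tag{6}$$
Suppose adding $j\in B_l$ increases $g(S_l)$ by $\Delta$. Then $W_l$ changes by
$$\xi(\beta_j-\Delta W_{l+1}).\tag{7}$$
Each $W_k$ with $k<l$ changes by a positive multiple of (7), and those with $k>l$ do not change.

**The model is strictly regular.** The probabilities $p_j(S)$ are positive and nonincreasing in $S\ni j$. Taking $\beta_j=2^{-l}$ on $B_l$ makes $W_1=G(S)$ and gives $W_{l+1}\le\frac12\sum_{k>l}2^{-k}<2^{-l}$ for every $l\ge0$. Thus $G<1$, and (7) is positive, so $G$ is strictly increasing.

**The index is at most $\kappa_0$.** Let $\beta$ correspond to $a^\pi$, and suppose $\pi(1)\in B_{l_0}$. Then $\beta_{\pi(1)}=1/\xi$. On $S_1^\pi$ we have $W_l=1$ for $l\le l_0$ and $W_l=0$ for $l>l_0$.

Each later step of the chain preserves $W_1$. So (7) vanishes and every $W_l$ is preserved. It follows that $\beta_j\le1$ in the blocks before $l_0$, and $\beta_j=0$ for all remaining $j\ne\pi(1)$.

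For an arbitrary $S$ we thus have $W_{l_0}\le1$. For $l<l_0$, equation (6) gives
$$W_l\le\xi g(S_l)\,\kappa_0+\big(1-\xi g(S_l)\big)W_{l+1}.$$
Backward induction yields $W_1\le\kappa_0$.

**The hidden set earns a large revenue.** The actual prices correspond to $\beta\equiv1$. Suppose $|Z_l|\ge\delta m/2$ for every $l$, and put $K=(1/\kappa_0+2\delta)^{-1}$. Then $|Z_l|\ge Kg(Z_l)$ and $\xi g(Z_l)\ge\delta/(4\kappa_0)$. For $S=Z$, equation (6) gives
$$K-W_l\le\big(1-\xi g(Z_l)\big)(K-W_{l+1}).$$
By the choice of $L$, we get $r^\star\ge(1-\delta)K$.

**Queries do not reveal it.** Define a reference model by replacing $g(A)$ with $\mu|A|$. This model does not depend on $Z$. By (6), every assortment earns at most $1/\mu\le1/(1-\delta)$ in it.

Fix the random choices of an algorithm that makes at most $q$ calls, and count its output as one more call. Running it on the reference model produces at most $q+1$ sets, independent of $Z$. For a fixed subset $A$ of a block, Hoeffding's inequality [20] gives
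$$\Pr\big[g(A)\ne\mu|A|\big]\le e^{-2\delta^4m},\qquad\Pr\big[|Z_l|<\delta m/2\big]\le e^{-\delta^2m/2}\le e^{-2\delta^4m}.$$

Outside an event of probability at most $(q+2)Le^{-2\delta^4m}$, the true model agrees with the reference model on all these sets, and $r^\star\ge(1-\delta)K$. The algorithm then returns the same set in both models. That set earns at most a fraction $1/((1-\delta)^2K)\le1/\kappa_0+\epsilon/2$ of the optimum.

Take $c=\delta^4/L$, so that $q\le e^{\delta^4m}$. For large $m$, the exceptional probability is below $\epsilon/2$. Averaging over $Z$ and the algorithm's random choices, the expected fraction earned is at most $1/\kappa_0+\epsilon$. The same bound must hold for some fixed $Z$. $\square$
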